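\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Optimal Rate and the Sharp Error Threshold for Quasi-Convex
$(L_0,L_1)$-Smooth Optimization with Inexact Gradient Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quasi-Convex Optimization with Inexact Gradient Directions}
\institute{}
\maketitle

\begin{abstract}
A quasi-convex $(L_0,L_1)$-smooth function can be minimized from gradient
directions alone, even when each direction carries an error $\delta$. Kovalev
and Stonyakin recently gave sufficient conditions on $\delta$ and on the number
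of iterations. We determine the best possible conditions, including their
leading constants. Let $R$ bound the initial distance to a minimizer, write
$\delta=\lambda\sqrt{2\varepsilon/L_0}/R$, and let the accuracy $\varepsilon$
tend to zero. For $\lambda<1$, the dimension-free oracle complexity is
\[
(1+o(1))\,\frac{1}{\lambda^2}\Bigl(\frac{\lambda}{1-\lambda}+\ln(1-\lambda)\Bigr)
\frac{L_0R^2}{\varepsilon},
\]
and Normalized Gradient Descent attains it with an explicit nondecreasing
stepsize schedule. For $\lambda>1$, no dimension-free guarantee exists. The
lower bounds apply to all randomized methods. For arbitrary parameter values, we
prove upper and lower bounds that agree up to a factor of two in $R$. We also
show that the threshold $\lambda=1$ is unchanged when the method must return a
single point without seeing or comparing function values.

\keywords{Generalized Smoothness \and Quasi-Convexity \and Inexact Gradient
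\and Lower Bounds.}
\end{abstract}

\section{Introduction}
\subsection{Related Works}

Pairwise comparisons of function values cannot reveal the length of a gradient,
but they do determine its direction approximately \cite{zhangli,sx}. The natural
method for such information is Normalized Gradient Descent (NGD). Its analysis
for quasi-convex functions goes back to Nesterov \cite{nesterov84,nesterov18};
see also \cite{kiwiel,hazan}, and \cite{hu} for inexact directions. Under the
$(L_0,L_1)$-smoothness condition of \cite{zhang,chen}, NGD with exact directions
was analyzed by Vankov et al.\ \cite{vankov}. Gasnikov et al.\ \cite{gasnikov}
studied its comparison-based version for smooth quasi-convex problems.

Our starting point is Theorem~1 of Kovalev and Stonyakin \cite{ks}, which treats
quasi-convex $(L_0,L_1)$-smooth functions and directions with error $\delta$. Put
\[
m_\varepsilon=\min\bigl\{3/(2L_1),\ \sqrt{\varepsilon/L_0}\bigr\}.
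\]
With the stepsize optimized as in their proof, one of the first
$16R^2/m_\varepsilon^2$ iterates of NGD is $\varepsilon$-optimal, provided that
$\delta\le m_\varepsilon/(4R)$ and that $\delta$ obeys one further restriction.
That work gives no lower bound, on either the number of iterations or the
precision of the oracle.

Subsequent progress has mostly concerned convex objectives. For these, the
complexity under $(L_0,L_1)$-smoothness is studied in \cite{everest}, lower
bounds for relative gradient errors are given in \cite{vasin}, and Richt\'arik
and Mahran \cite{rm} obtain an accelerated rate from comparisons. Acceleration is
also possible for quasar-convex functions \cite{hss}. One may therefore ask
whether smooth quasi-convex problems admit a faster or a more robust method than
NGD. The closest lower bound we know of is due to Scheinberg and Xiong \cite{sx}:
span-based methods need $\Omega(R^2/r^2)$ normal directions to reach a level set
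within distance $r$ of the solutions. This bound involves neither $\delta$ nor
the smoothness constants.

\subsection{Our Contribution}

\begin{enumerate}
\item We give stepsizes for NGD that are adapted to $\delta$
(Theorem~\ref{th:upper}). For small $\varepsilon$, the admissible error exceeds
that of \cite{ks} by a factor approaching $4\sqrt2$, and at $\delta=0$ the
iteration bound is smaller by a factor approaching $32$. When
$L_1^2\varepsilon/L_0$ is large, the two gains are of order
$\ln(L_1^2\varepsilon/L_0)$ and $\ln^2(L_1^2\varepsilon/L_0)$.
\item We prove that this guarantee is optimal among all randomized methods
(Theorem~\ref{th:lower}). For all parameter values it is tight up to a factor of
two in $R$, and as $\varepsilon\to0$ its leading constant is exact. In
particular, acceleration is impossible, and the admissible error has a sharp
threshold (Corollary~\ref{cor:main}). A constant factor above the threshold, the
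complexity is exponential in the dimension.
\item The guarantee in \cite{ks} concerns the best iterate, which a direction
oracle does not identify. We construct a method that returns one point and has
the same error threshold (Theorem~\ref{th:single}).
\end{enumerate}

\section{Problem Statement and Assumptions}

We minimize a continuously differentiable function $f:\R^d\to\R$. It attains its
minimum $f^*$ at a point $x^*$, and we are given $x_0$ and $R>0$ with
$\|x_0-x^*\|\le R$. Norms are Euclidean, $B(x,r)$ is a closed ball, and
$t_+=\max\{t,0\}$.

\begin{assumption}[Quasi-convexity]\label{as:qc}
Every sublevel set of $f$ is convex.
\end{assumption}

\begin{assumption}[$(L_0,L_1)$-smoothness]\label{as:smooth}
There are $L_0>0$ and $L_1\ge0$ such that, for all $x,y$,
\[
\|\nabla f(x)-\nabla f(y)\|\le
\Bigl(L_0+L_1\sup_{z\in[x,y]}\|\nabla f(z)\|\Bigr)\|x-y\|.
\]
\end{assumption}

A quasi-convex function may have stationary points that are not optimal. To cover
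them we use the usual convention \cite{kiwiel}: a unit vector $g$ is a
\emph{normal} at $x$ if $\inner{g}{y-x}\le0$ whenever $f(y)<f(x)$. A normal always
exists. If $\nabla f(x)\ne0$, the only normal is $\nabla f(x)/\|\nabla f(x)\|$,
and the next assumption is that of \cite{ks}, with a wider range of $\delta$.

\begin{assumption}[Inexact directions]\label{as:oracle}
A query at $x$ returns a unit vector $\tilde g(x)$ with
$\|\tilde g(x)-g\|\le\delta$ for some normal $g$ at $x$. Here
$\delta\in[0,\sqrt2)$.
\end{assumption}

Equivalently, the angle between $\tilde g(x)$ and $g$ is at most
$\theta=2\arcsin(\delta/2)<\pi/2$. Throughout,
\[
s=\sin\theta=\delta\sqrt{1-\delta^2/4},\qquad c=\cos\theta,\qquad
\omega(t)=\frac{L_0}{L_1^2}\bigl(e^{L_1t}-L_1t-1\bigr),
\]
with $\omega(t)=L_0t^2/2$ if $L_1=0$. Thus $\omega(0)=\omega'(0)=0$ and
$\omega''=L_0+L_1\omega'$. It is convenient to measure the optimality gap in units
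of length:
\[
\rho(x)=\omega^{-1}\bigl(f(x)-f^*\bigr).
\]

The first part of the next lemma is a sharp form of the familiar bound on the
gradient in terms of the gap. The second is Nesterov's hyperplane argument
\cite{nesterov18}, with an arbitrary point in place of $x^*$.

\begin{lemma}\label{lem:rho}
Under Assumptions \ref{as:qc}--\ref{as:oracle}, we have
$\|\nabla f(x)\|\le\omega'(\rho(x))$, and $\rho$ is $1$-Lipschitz. Moreover, for
all $x,y$ and every normal $g$ at $x$,
\begin{align}
\rho(x)&\le\rho(y)+\inner{g}{x-y}_+,\label{eq:key}\\
\rho(x)&\le\rho(y)+\inner{\tilde g(x)}{x-y}_++s\|x-y\|.\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
See Subsection~\ref{pf:rho}.
\end{proof}

The proof of Theorem~\ref{th:single} also uses the following result of Chen et
al.\ \cite{chen}.

\begin{lemma}\label{lem:descent}
Under Assumption \ref{as:smooth}, for all $x,v\in\R^d$,
\[
f(x+v)\le f(x)+\inner{\nabla f(x)}{v}
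+\frac{L_0+L_1\|\nabla f(x)\|}{2}\,e^{L_1\|v\|}\|v\|^2 .
\]
\end{lemma}

\section{Normalized Gradient Descent}

Both the upper and the lower bounds are governed by the sequence
\begin{equation}\label{eq:rec}
a_0=1,\qquad b_n=\frac{1-sa_n}{c},\qquad a_{n+1}=\sqrt{a_n^2+b_n^2}.
\end{equation}
To describe its growth, define for $\lambda\in[0,1)$
\[
\Psi(\lambda)=\int_0^1\frac{2v\,dv}{(1-\lambda v)^2}
=\frac{2}{\lambda^2}\Bigl(\frac{\lambda}{1-\lambda}+\ln(1-\lambda)\Bigr),
\qquad \Psi(0)=1 .
\]
The expansion $\Psi(\lambda)=\sum_{k\ge0}\frac{2k+2}{k+2}\lambda^k$ shows that
$1\le(1-\lambda)\Psi(\lambda)\le2$.

\begin{lemma}\label{lem:seq}
We have $0<b_n\le1$, $\sqrt{a_{n+1}^2-1}=(a_n-s)/c$, and
\begin{equation}\label{eq:an}
\max\Bigl\{s,\frac1{\sqrt{n+1}}\Bigr\}\le\frac1{a_n}\le s+\frac1{\sqrt{n+1}} .
\end{equation}
If $\kappa>0$, $s\kappa<1$ and $n\ge\Psi(s\kappa)\kappa^2$, then $a_n\ge\kappa$. If
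$\kappa\to\infty$ and $s\kappa\to\lambda<1$, then the first $n$ with
$a_n\ge\kappa$ is $(1+o(1))\Psi(\lambda)\kappa^2$.
\end{lemma}
\begin{proof}
See Subsection~\ref{pf:seq}.
\end{proof}

\begin{algorithm}[H]
\caption{Normalized Gradient Descent with error-adapted stepsizes}\label{alg:ngd}
\begin{algorithmic}[1]
\Require $x_0$, $R$, $\delta$, number of oracle calls $N$.
\For{$k=0,\dots,N-1$}
\State $x_{k+1}\gets x_k-\dfrac{R\,b_{N-k-1}}{a_N}\,\tilde g(x_k)$
\EndFor
\State \Return $x_0,\dots,x_N$
\end{algorithmic}
\end{algorithm}

The algorithm does not use $L_0$ or $L_1$. For $\delta=0$ it takes the classical
constant step $R/\sqrt{N+1}$. For $\delta>0$ its steps increase with $k$, because
an angular error does the most harm while $x^*$ may still be far away.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:qc}--\ref{as:oracle}, Algorithm~\ref{alg:ngd} satisfies
\[
\min_{0\le k\le N}f(x_k)-f^*\le\omega\Bigl(\frac R{a_N}\Bigr)
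\le\omega\Bigl(sR+\frac{R}{\sqrt{N+1}}\Bigr).
\]
In particular, with $r_\varepsilon=\omega^{-1}(\varepsilon)$, the left-hand side is
at most $\varepsilon$ whenever
\[
sR<r_\varepsilon\qquad\text{and}\qquad
N\ge\Psi\Bigl(\frac{sR}{r_\varepsilon}\Bigr)\frac{R^2}{r_\varepsilon^2}.
\]
\end{theorem}
\begin{proof}
See Subsection~\ref{pf:upper}.
\end{proof}

To compare with \cite{ks}, note that $s\le\delta$, and that
$r_\varepsilon\ge m_\varepsilon$ because $\omega(t)\le L_0t^2$ for $L_1t\le3/2$.
The ratio $r_\varepsilon/m_\varepsilon$ tends to $\sqrt2$ as $\varepsilon\to0$. It
is asymptotic to $\frac23\ln(L_1^2\varepsilon/L_0)$ as
$L_1^2\varepsilon/L_0\to\infty$.

\section{Lower Bounds}

A \emph{method with $N$ calls} generates points $x_0,\dots,x_N$, where $x_k$ is a
measurable function of a random seed and of the replies at $x_0,\dots,x_{k-1}$. We
impose no span condition and no bound on the queries. The dimension-free minimax
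error is
\[
\cE_N(\delta)=\sup_d\ \inf_{\text{method}}\ \sup_{f,\tilde g}\
\mathbb E\Bigl[\min_{0\le k\le N}f(x_k)-f^*\Bigr],
\]
where $(f,\tilde g)$ satisfies Assumptions \ref{as:qc}--\ref{as:oracle} with the
given $L_0,L_1,R,\delta$. Theorem~\ref{th:upper} gives
$\cE_N(\delta)\le\omega(R/a_N)$.

\begin{theorem}\label{th:lower}
The following hold for all $L_0>0$, $L_1\ge0$, $R>0$, $\delta\in[0,\sqrt2)$ and
$N\ge1$.
\begin{enumerate}
\item \textbf{All parameter values:} $\cE_N(\delta)\ge2\,\omega\bigl(R/(2a_N)\bigr)$.
\item \textbf{Sharp constant:} for every $\gamma\in(0,1)$ there is a number
$a(\gamma)$, depending only on $\gamma$, such that
\[
a_N\ge a(\gamma)\quad\Longrightarrow\quad
\cE_N(\delta)\ge\frac{1}{(1+5\gamma)^3}\cdot\frac{L_0R^2}{2a_N^2}.
\]
\item \textbf{Exponential cost of large errors:} let $d\ge2$, $0<r<sR$ and
$N+1<\frac12(sR/r)^{d-1}$. For every method with $N$ calls in $\R^d$ there is an
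instance on which $\min_kf(x_k)-f^*\ge2\omega(r/2)$ with probability at least
$1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsections~\ref{pf:hide}--\ref{pf:sharp}.
\end{proof}

The hard functions have flat regions. However, on the events used in the proofs
every queried point has a nonzero gradient, so the bounds do not rely on our
convention at stationary points.

We use three standard devices: a maximum of affine functions \cite{ny}, a random
orthonormal frame \cite{ws}, and smoothing by infimal convolution \cite{gn}. Two
further ingredients give the exact constant. First, each affine piece is tilted by
the angle $\theta$ towards the part of $x^*$ that is still hidden, and the oracle
removes this tilt. This reproduces the recursion \eqref{eq:rec}; for $\delta=0$ it
gives the factor $\sqrt{N+1}$ known from nonsmooth convex minimization \cite{dt}.
Second, we place a well around $x^*$. A radial well spends half of its radius on
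flattening out, which causes the loss in part~1. In part~2 the walls stay steep
near $x^*$, and their slope fades along one more hidden direction.

Combining the two theorems gives our main result.

\begin{corollary}\label{cor:main}
Fix $L_0,L_1,R$ and $\lambda\ge0$. Let $\delta=\lambda\sqrt{2\varepsilon/L_0}/R$
and $N^*(\varepsilon)=\inf\{N:\cE_N(\delta)\le\varepsilon\}$. If $\lambda<1$, then
\[
N^*(\varepsilon)=(1+o(1))\,\Psi(\lambda)\,\frac{L_0R^2}{2\varepsilon}
\qquad(\varepsilon\to0),
\]
and Algorithm~\ref{alg:ngd} attains this complexity. If $\lambda>1$, then
$N^*(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.
\end{corollary}
\begin{proof}
See Subsection~\ref{pf:cor}.
\end{proof}

\section{Returning a Single Point}

Without function values or comparisons, we cannot simply select the best iterate.
For convex functions, the last iterate of NGD is studied in \cite{tg}. Here we show
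that for quasi-convex functions a single point can be returned with no loss in the
error threshold.

The method generates candidates by projecting $x_0$ onto accumulated cuts, in the
manner of Haugazeau \cite{haugazeau}. It then merges them in pairs, using two
routines.
\begin{itemize}
\item $\textsc{Bisect}(x,y,m)$. Repeat $m$ times: query $v=(x+y)/2$, and set
$y\gets v$ if $\inner{\tilde g(v)}{y-x}\ge0$ and $x\gets v$ otherwise. Return $x$.
\item $\textsc{Walk}(x,y,\eta)$. While $\|y-x\|>\eta$: put $u=(y-x)/\|y-x\|$ and
query $x$; leave the loop if $\inner{\tilde g(x)}{u}>s$, and otherwise set
$x\gets x+\eta(u-2s\tilde g(x))$. Return $x$.
\end{itemize}
The first routine is cheap, but may lose $s\|x-y\|$ in $\rho$. The second
compensates for the oracle error, and is reserved for the few distant pairs.

\begin{algorithm}[H]
\caption{Projection and merging}\label{alg:single}
\begin{algorithmic}[1]
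\Require $x_0$, $R$, $\delta$, $n=2^J$. Put $h=R/\sqrt n$, $\Delta_j=2^{-j/2}R$,
$Q_0=\R^d$.
\For{$k=0,1,\dots$}
\State $Q_{k+1}\gets Q_k\cap\{x:\inner{\tilde g(x_k)}{x_k-x}\ge h\}$
\State Leave the loop if $Q_{k+1}\cap B(x_0,R)=\emptyset$.
\State $x_{k+1}\gets$ the projection of $x_0$ onto $Q_{k+1}$
\EndFor
\State Call the $2^j$ intervals of the $j$-th dyadic partition of $[0,R^2]$ the
cells of level $j$. Assign $x_k$ to the cells containing $t_k=\|x_k-x_0\|^2$.
\State Represent each occupied cell of level $J$ by any of its points.
\For{$j=J-1,\dots,0$ and each occupied cell of level $j$}
\State If only one child is occupied, inherit its representative.
\State Otherwise merge the two representatives $x,y$ by
$\textsc{Bisect}(x,y,J-j)$ if $s\Delta_j\le h$, and by
$\textsc{Walk}\bigl(x,y,sh\sqrt{h/(s\Delta_j)}\bigr)$ if $s\Delta_j>h$.
\EndFor
\State \Return the representative $\hat x$ of the cell of level $0$
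\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:single}
Suppose that Assumptions \ref{as:qc}--\ref{as:oracle} hold, $s\le1/20$ and
$L_1sR\le1$. Then Algorithm~\ref{alg:single} makes at most $22n$ oracle calls, and
\[
f(\hat x)-f^*\le\omega\Bigl(sR+\frac{22R}{\sqrt n}\Bigr).
\]
\end{theorem}
\begin{proof}
See Subsection~\ref{pf:single}.
\end{proof}

In the setting of Corollary~\ref{cor:main}, both conditions on $s$ hold for small
$\varepsilon$. Hence, for every $\lambda<1$, a single $\varepsilon$-optimal point
is obtained from $O\bigl((1-\lambda)^{-2}L_0R^2/\varepsilon\bigr)$ calls. The range
of $\lambda$ and the order in $\varepsilon$ are optimal. We do not claim this for
the factor $(1-\lambda)^{-2}$.

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:rho}}\label{pf:rho}

Let $\nabla f(x)\neq0$, and define $T>0$ by $\omega'(T)=\|\nabla f(x)\|$. Since
$\nabla f$ is locally Lipschitz, the unit-speed curve
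$\dot x=-\nabla f/\|\nabla f\|$ starting at $x$ can be continued as long as the
gradient stays away from zero. By Assumption~\ref{as:smooth}, the function
$\varphi(t)=\|\nabla f(x(t))\|$ satisfies $\varphi'\ge-(L_0+L_1\varphi)$ almost
everywhere. The function $\omega'(T-t)$ solves the corresponding equation with the
same initial value, so $\varphi(t)\ge\omega'(T-t)$. The curve therefore exists on
$[0,T)$, and
\[
f(x)-f^*\ge\int_0^T\varphi(t)\,dt\ge\omega(T).
\]
Thus $T\le\rho(x)$, which is the gradient bound. It gives $\|\nabla\rho\|\le1$ on
$\{\rho>0\}$. As $\rho$ is continuous and nonnegative, it is $1$-Lipschitz.

If $t>\inner{g}{x-y}_+$, then $\inner{g}{y+tg-x}>0$, so $f(x)\le f(y+tg)$. Hence
$\rho(x)\le\rho(y)+t$, which proves \eqref{eq:key}. Finally, the component of $g$
along $\tilde g(x)$ lies in $[0,1]$, and the orthogonal component has norm at most
$s$. This gives \eqref{eq:key2}.

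\subsection{Proof of Lemma~\ref{lem:seq}}\label{pf:seq}

Expanding \eqref{eq:rec} gives $a_{n+1}^2=1+(a_n-s)^2/c^2$. For $s>0$, the
right-hand side increases with $a_n\ge1$ and equals $1/s^2$ at $a_n=1/s$. By
induction $sa_n<1$, so $0<b_n\le(1-s)/c\le1$. Since $a_n$ increases,
\[
(n+1)(1-sa_n)^2\le1+\sum_{i<n}b_i^2=a_n^2\le n+1,
\]
and \eqref{eq:an} follows.

Put $I(a)=\int_1^a2c^2v(1-sv)^{-2}\,dv$. From
$c^2(a_{n+1}^2-a_n^2)=(1-sa_n)^2$ and $a_{n+1}-a_n\le1$ we obtain
\[
1\le I(a_{n+1})-I(a_n)\le\Bigl(1+\frac{s}{1-sa_{n+1}}\Bigr)^2 .
\]
Thus $I(a_n)\ge n$, while $I(\kappa)\le\Psi(s\kappa)\kappa^2$. This proves the
sufficient condition for $a_n\ge\kappa$. In the stated limit $s\to0$, and the first
$n$ with $a_n\ge\kappa$ has $a_n\le\kappa+1$. All preceding increments of $I$ are
therefore $1+o(1)$, uniformly, and $n\sim I(a_n)\sim\Psi(\lambda)\kappa^2$.

\subsection{Proof of Theorem~\ref{th:upper}}\label{pf:upper}

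Let $r=R/a_N$. We may assume that $\rho(x_k)>r$ for all $k<N$. We show by induction
that $\|x_k-x^*\|\le ra_{N-k}$, which holds for $k=0$.

Fix $k<N$, put $n=N-k-1$ and $z=x_k-x^*$, and let $g$ be the normal approximated by
$\tilde g(x_k)$. By \eqref{eq:key} with $y=x^*$, we have $\inner gz>r$. The
component of $z$ orthogonal to $g$ therefore has norm at most
$r\sqrt{a_{n+1}^2-1}=r(a_n-s)/c$. Consequently,
\[
\inner{\tilde g(x_k)}{z}\ge cr-\frac{sr(a_n-s)}{c}=rb_n .
\]
The stepsize is exactly $rb_n$, so
\[
\|x_{k+1}-x^*\|^2\le r^2a_{n+1}^2-2r^2b_n^2+r^2b_n^2=r^2a_n^2 .
\]
At $k=N$ we get $\rho(x_N)\le\|x_N-x^*\|\le r$. The remaining claims follow from
Lemma~\ref{lem:seq} with $\kappa=R/r_\varepsilon$.

\subsection{A Convex Function That Hides Its Minimizers}\label{pf:hide}

In the lower bounds we take $x_0=0$. Given an orthonormal frame
$e_0,\dots,e_{N+1}$, put $z_N=e_N$ and $g_N=-e_N$, and for $j<N$ put
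\[
z_j=b_{N-j-1}e_j+z_{j+1},\qquad g_j=-c\,e_j-s\,\frac{z_{j+1}}{\|z_{j+1}\|}.
\]
Then $\|z_j\|=a_{N-j}$. The unit vector $g_j$ lies in the span of $e_j,\dots,e_N$
and is within $\delta$ of $-e_j$. Since $cb_n+sa_n=1$,
\begin{equation}\label{eq:margin}
\inner{g_j}{z_0}=-1\quad\text{and}\quad\inner{e_j}{z_0}>0\qquad(0\le j\le N).
\end{equation}
For $\zeta>0$, let
$\cB_k=\{x:\|x\|\le R,\ \inner{e_j}{x}\ge-\zeta\text{ for }j<k\}$. Let $\cK$ be a
closed convex set, depending measurably on the frame, such that
\begin{equation}\label{eq:sandwich}
\{x\in\cB_{N+1}:|\inner{e_{N+1}}{x}|\le\zeta\}\subseteq\cK\subseteq\cB_{N+1}.
\end{equation}
Write $D(x)=\operatorname{dist}(x,\cK)$. Given $r\in(0,R]$, offsets $\xi_j$ and
$\mu>0$, define $\ell_j(x)=\inner{g_j}{x}+\xi_j$ and
\begin{align*}
V(x)&=\max\bigl\{\tfrac12(D(x)-r)_+^2,\ \mu\ell_0(x),\dots,\mu\ell_N(x)\bigr\},\\
U(x)&=\min_m\bigl\{V(m)+\tfrac12\|x-m\|^2\bigr\}.
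\end{align*}
The Moreau envelope $U$ is convex, has a $1$-Lipschitz gradient, and satisfies
$\frac14(D-r)_+^2\le U\le V$. We compute it by the following observation.

\smallskip\noindent
(P) \emph{Let $m$ be the proximal point at $x$ of one piece of $V$. If that piece
attains the maximum at $m$, then $m$ is also the proximal point of $V$. Hence
$U(x)=V(m)+\frac12\|x-m\|^2$ and $\nabla U(x)=x-m$.}
\smallskip

For the piece $\mu\ell_j$ we have $m=x-\mu g_j$. For the first piece,
$m=x-\frac12(D(x)-r)\nabla D(x)$ if $D(x)>r$, and $m=x$ otherwise.

Define a reply map $\mathcal O$, which does not depend on $\mu$. If $D(x)>r$, let
$\mathcal O(x)=\nabla D(x)$. Otherwise let $\mathcal O(x)=-e_j$, where $j$ is the
least index maximizing $\ell_j(x)$.

\begin{lemma}\label{lem:hide}
Fix $N,\delta,R,r,\zeta$ and $\alpha\in(0,1)$, and let $d$ be sufficiently large.
For every method with $N$ calls, there are a frame and offsets
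$\xi_j\in(0,(3N+2)\zeta)$ with the following property. For all sufficiently small
$\mu$, with probability at least $1-\alpha$, each point $x\in\{x_0,\dots,x_N\}$
generated from the replies $\mathcal O$ satisfies one of these two conditions:
\begin{enumerate}
\item[(a)] $D(x)>r$, $U(x)=\frac14(D(x)-r)^2$, and $\nabla U(x)$ is a positive
multiple of $\mathcal O(x)=\nabla D(x)$;
\item[(b)] $D(x)\le r$, $0<U(x)<1$, and for some $j$ we have $\nabla U(x)=\mu g_j$
and $\mathcal O(x)=-e_j$.
\end{enumerate}
On the same event, $|\inner{e_{N+1}}{x_k}|\le\zeta$ whenever $\|x_k\|\le2R$.
\end{lemma}

\begin{proof}
Draw the frame uniformly. Independently, draw each $\xi_j/\zeta$ uniformly from
$(3(N-j)+1,\,3(N-j)+2)$. Then $\xi_N>\zeta$ and $\xi_j>\xi_{j+1}+2\zeta$.

Let $\bar x_k$ be the projection of $x_k$ onto $\cB_k$. A \emph{script} prescribes,
for each $k<N$, one of $k+2$ replies: one of $-e_0,\dots,-e_k$, or the unit vector
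along $x_k-\bar x_k$ (a fixed unit vector if $x_k=\bar x_k$). There are $(N+1)!$
scripts. Under a fixed script, $x_k$ and $\bar x_k$ depend only on the seed and on
$e_0,\dots,e_{k-1}$.

Let $P_k$ be the orthogonal projector onto the span of $e_k,\dots,e_{N+1}$. If a
vector $v$ depends only on the seed and $e_0,\dots,e_{k-1}$, and $\|v\|\le2R$, then
$\mathbb E\|P_kv\|^2\le4R^2(N+2)/(d-N)$. Apply Markov's inequality and a union
bound. For large $d$, with probability greater than $1-\alpha$, the following holds
for all scripts and all $k\le N$:
\begin{equation}\label{eq:event}
\|P_k\bar x_k\|\le\zeta,\qquad\text{and}\qquad
\|P_kx_k\|\le\zeta\ \text{ if }\|x_k\|\le2R.
\end{equation}
The scripted points do not depend on the offsets. So, almost surely, the values
$\ell_0,\dots,\ell_N$ are distinct at each of these points.

On this event, we claim that the run with replies $\mathcal O$ follows a script.
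Suppose that it does so up to $x_k$. By \eqref{eq:event} and \eqref{eq:sandwich},
$\bar x_k\in\cK\subseteq\cB_k$, so $\bar x_k$ is also the projection of $x_k$ onto
$\cK$. If $D(x_k)>r$, the reply is the unit vector along $x_k-\bar x_k$. Otherwise
$\|x_k\|\le2R$, so $|\ell_j(x_k)-\xi_j|\le\zeta$ for $j\ge k$. It follows that
$\ell_k(x_k)>0$, and that $\ell_k(x_k)>\ell_j(x_k)$ for $j>k$. The maximizing index
is thus at most $k$, which proves the claim. This index is also unique, and the
maximum is positive.

Fix a frame and offsets for which the event has probability greater than
$1-\alpha$ over the seed. For each seed in the event, (P) gives (a) or (b) once
$\mu$ is small enough. Indeed, in case (a) the first piece equals $(D(x)-r)^2/8>0$
at its proximal point, while the other pieces are $O(\mu)$. In case (b), at
$x-\mu g_j$ the piece $\mu\ell_j$ equals $\mu\ell_j(x)-\mu^2$ and exceeds the other
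affine pieces, while the first piece is at most $\mu^2/2$. Letting $\mu\to0$ and
using continuity of probability finishes the proof. \qed
\end{proof}

For each function $f$ constructed below, the oracle returns $\mathcal O(x)$ where
this reply is admissible for $f$, and an exact normal elsewhere. It therefore
suffices to check that $\mathcal O$ is admissible at the points described in
Lemma~\ref{lem:hide}.

\subsection{Proof of Theorem~\ref{th:lower}, Parts 1 and 3}\label{pf:radial}

Let $U\ge0$ be any convex function with a $1$-Lipschitz gradient that vanishes on
$B(x^*,r)$. Define $\psi$ by $\psi(0)=0$ and
$\psi'(t)=\omega'(\min\{t,(r-t)_+\})$, and put
\begin{equation}\label{eq:radial}
f(x)=\psi(\|x-x^*\|)+L_0U(x).
\end{equation}
Then $f^*=f(x^*)=0$, and $f=2\omega(r/2)+L_0U$ outside the ball. Every nonempty
sublevel set of $f$ is a ball or a sublevel set of $U$, so $f$ is quasi-convex.

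The gradient of $f$ is locally Lipschitz. Inside the ball, at distance $t$ from
$x^*$, the Hessian has eigenvalues $\psi''(t)$ and $\psi'(t)/t$. With
$v=\min\{t,r-t\}$, both are at most $\omega''(v)=L_0+L_1\|\nabla f\|$ in absolute
value, because $\omega'(v)\le v\omega''(v)$. Outside the ball,
$\|\nabla^2f\|\le L_0$ almost everywhere. Integrating along almost every segment
and using continuity gives Assumption~\ref{as:smooth}.

\paragraph{Part 1.}
Take $p=R/a_N$, $x^*=pz_0$, any $r\in(0,p)$, $\zeta=(p-r)/(3N+2)$ and
$\cK=\cB_{N+1}$. By \eqref{eq:margin}, $x^*\in\cK$. On $B(x^*,r)$ we then have
$D\le r$ and $\ell_j\le r-p+\xi_j\le0$. So the function $U$ of Lemma~\ref{lem:hide}
vanishes on this ball, and we can use it in \eqref{eq:radial}.

Points of type (a) or (b) have $U>0$ and lie outside the ball. At such points
$\nabla f=L_0\nabla U$, so $\mathcal O$ is admissible, and $f>2\omega(r/2)$. Hence
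$\cE_N(\delta)\ge2(1-\alpha)\omega(r/2)$. Let $\alpha\to0$ and $r\to p$.

\paragraph{Part 3.}
Write $z=(z',z'')\in\R\times\R^{d-1}$, and let $P(z)=c|z'|+s\|z''\|\le\|z\|$. In
\eqref{eq:radial}, take for $U$ the Moreau envelope of $\mu(P(x-x^*)-r)_+$, which
vanishes on $B(x^*,r)$. Call $x$ \emph{regular} if $z=x-x^*$ satisfies $z'\ne0$ and
$\|z''\|>r/s$. At a regular point, for small $\mu$, the proximal point is
$x-\mu\nabla P(z)$, and so
\[
\nabla f(x)=L_0\mu\bigl(c\operatorname{sign}z',\ s\,z''/\|z''\|\bigr).
\]
The reply $\mathcal O(x)=(\operatorname{sign}z',0)$, with
$\operatorname{sign}0=1$, is then admissible, and $f(x)\ge2\omega(r/2)$.

Choose $R'<R$ such that $(N+1)(r/(sR'))^{d-1}<1/2$. Draw $(x^*)''$ uniformly from
the ball of radius $R'$. Independently, draw $(x^*)'$ uniformly from
$[0,\sqrt{R^2-R'^2}]$. For a fixed seed, only finitely many points can be generated
from the replies $\mathcal O$, so almost surely all of them have $z'\ne0$. The run
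is independent of $(x^*)''$, so each of its points has $\|z''\|\le r/s$ with
probability at most $(r/(sR'))^{d-1}$. All $N+1$ points are therefore regular with
probability greater than $1/2$. Fix an $x^*$ for which this remains true, and then
take $\mu$ small enough.

\subsection{Proof of Theorem~\ref{th:lower}, Part 2}\label{pf:sharp}

We construct an instance with a $(1+\gamma)$-Lipschitz gradient and
$\|x^*\|\le(1+5\gamma)a_N$, on which all generated points have gap at least $1/2$
with probability at least $1-\alpha$. Rescaling the argument and the values, and
letting $\alpha\to0$, then proves the claim. Indeed, an $L_0$-Lipschitz gradient
satisfies Assumption~\ref{as:smooth} for every $L_1\ge0$.

\paragraph{Step 1: the profile of the well.}
For $K\ge1$, put $A(y)=1$ for $y\le0$, and $A=1+A_1+A_2$ on $[0,1)$, where
\[
A_1(y)=\sqrt{K^2y^2+K^{-2}}-K^{-1},\qquad A_2(y)=\frac{y^2}{(1-y)^2}.
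\]
The function $A$ is convex on $(-\infty,1)$. Let $G=1/A$ there, and $G=0$ on
$[1,\infty)$. Then $0\le G\le1$, $G$ is smooth on $[0,1]$, and $G'(0)=G'(1)=0$.
Define
\[
w(y)=1+2\int_0^1\min\{y,v\}\,\frac{A''(v)}{A(v)^2}\,dv,\qquad r=w(1).
\]
We have $\int_0^1vA_1''(v)\,dv=A_1'(1)-A_1(1)\le1/K$. Also,
\[
\frac{A_2''}{A^2}\le\frac{A_2''}{(1+A_2)^2}=\frac{2+4y}{((1-y)^2+y^2)^2}\le24,
\]
and $A_2''/A^2\to0$ pointwise on $(0,1)$ as $K\to\infty$. By dominated convergence,
we can fix $K=K(\gamma)$ so that $r\le1+\gamma$. The function $w$ is concave and
nondecreasing, with a Lipschitz derivative. It equals $1+w'(0)y$ for $y\le0$ and
$r$ for $y\ge1$, and $w''=-2A''/A^2$ on $(0,1)$.

The purpose of $w$ is to make
\[
H_\tau(y)=w(y)+2\bigl(\sqrt{G(y)^2+\tau}-G(y)\bigr)
\]
concave on $\R$ for every $\tau\ge0$. This is clear for $\tau=0$. For $\tau>0$, the
function $H_\tau$ is $C^1$ and is affine on each side of $[0,1]$. On $(0,1)$, with
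$\nu=G/\sqrt{G^2+\tau}\in(0,1)$,
\[
\bigl(\sqrt{G^2+\tau}-G\bigr)''
=(1-\nu)\Bigl(\nu(1+\nu)\frac{G'^2}{G}-G''\Bigr)
\le(1-\nu)\Bigl(\frac{2G'^2}{G}-G''\Bigr).
\]
The last bracket equals $A''/A^2\ge0$, so $H_\tau''\le0$. Being concave and
constant on $[1,\infty)$, the function $H_\tau$ also satisfies
\begin{equation}\label{eq:H}
H_\tau\le r+2\sqrt\tau\quad\text{on }\R.
\end{equation}

\paragraph{Step 2: the set $\cK$.}
Let $T\ge2$ be a constant depending only on $\gamma$, to be fixed in Step~4. Put
\[
p=1+4\gamma,\qquad Y=1+\frac{24T}{\gamma},\qquad a(\gamma)=\frac Y\gamma,\qquad
\zeta=\frac{\gamma}{3N+2}.
\]
Let $x^*=pz_0+Ye_{N+1}$, and work with $R=\|x^*\|$. If $a_N\ge a(\gamma)$, then
$8\le R\le(1+5\gamma)a_N$, and hence $sR\le6$. Define
$y(x)=(Y-\inner{e_{N+1}}{x})/T$ and
\[
\cK=\bigl\{x\in\cB_{N+1}:\ y(x)\ge0,\ \
\inner{g_j}{x-x^*}\le\tfrac\gamma2\,y(x)\ \text{ for }0\le j\le N\bigr\}.
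\]
Then $x^*\in\cK$ and $y(x^*)=0$. Every $x\in\cB_{N+1}$ satisfies
$\inner{g_j}{x-x^*}\le\zeta+sR+p\le12$. Moreover,
$|\inner{e_{N+1}}{x}|\le\zeta$ implies $y(x)\ge24/\gamma$. Thus
\eqref{eq:sandwich} holds. Take the frame, the offsets $\xi_j\le\gamma$ and the
function $U$ from Lemma~\ref{lem:hide}, with $\mu\le\gamma/16$. We claim that
\begin{equation}\label{eq:glue}
U(x)=\tfrac14(D(x)-r)_+^2\qquad\text{whenever }y(x)\le2.
\end{equation}
To see this, let $u=(D(x)-r)_+$, and let $\bar x$ be the projection of $x$ onto
$\cK$. Then $y(\bar x)\le2+D(x)/T$ and $D(x)\le1+\gamma+u$. The proximal point $m$
of the first piece of $V$ lies on $[\bar x,x]$, so
\[
\ell_j(m)\le\frac\gamma2\Bigl(2+\frac{D(x)}T\Bigr)+D(x)-p+\gamma\le2u-\frac\gamma2 .
\]
For $\mu\le\gamma/16$ we have $\mu(2u-\gamma/2)\le u^2/8$ for all $u$. Now (P)
gives \eqref{eq:glue}.

\paragraph{Step 3: the function and its quasi-convexity.}
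Define the convex nondecreasing function $\chi$ by $\chi(0)=0$ and
$\chi'(t)=\min\{1,(t+1)_+\}$. Its minimum is $\chi(-1)=-1/2$. Writing $y=y(x)$ and
$t=D(x)-w(y)$, put
\[
W(x)=G(y)\chi(t)+\tfrac14t_+^2,\qquad F=W+U-\tfrac14(D-r)_+^2 .
\]
By \eqref{eq:glue}, $F=W$ on $\{y\le2\}$. On $\{y\ge1\}$ we have
$W=\frac14(D-r)_+^2$ and $F=U\ge W$. The minimum of $F$ is $F(x^*)=-1/2$.

For $\tau<0$,
\[
\{F\le\tau\}=\{W\le\tau\}=\{x:\ y<1,\ \chi(t)+|\tau|A(y)\le0\}.
\]
This set is convex, because $t$ is a convex function of $x$. For $\tau\ge0$,
solving a quadratic inequality gives $\{W\le\tau\}=\{D\le H_\tau(y)\}$, which is
convex by Step~1. On $\{y\le2\}$, the inequality $W\le\tau$ implies $U\le\tau$, by
\eqref{eq:H} and \eqref{eq:glue}. On $\{y\ge1\}$ the converse implication holds.
Hence
\begin{equation}\label{eq:levels}
\{F\le\tau\}=\{W\le\tau\}\cap\{U\le\tau\}\subseteq\{D\le r+2\sqrt\tau\},
\end{equation}
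and $F$ is quasi-convex.

To control the Hessian far from $\cK$, we truncate $F$. Choose $M\in[8,9]$, and put
$D_1=r+2\sqrt M\le8$. By excluding countably many values of $M$, we may assume that
almost surely no point generated from the replies $\mathcal O$ has $D=D_1$. Let
$\sigma(v)=v$ for $v\le1$, and $\sigma'(v)=(1-\ln v/\ln M)_+$ for $v\ge1$. The hard
function is
\[
f=\sigma(F)+\tfrac14(D-D_1)_+^2 .
\]
By \eqref{eq:levels}, the first term equals $\sigma(M)$ wherever $D\ge D_1$. The
sublevel sets of $f$ below the level $\sigma(M)$ are thus sublevel sets of $F$, and
the others are sublevel sets of $D$. So $f$ is quasi-convex, and
$f^*=f(x^*)=-1/2$.

\paragraph{Step 4: smoothness.}
In this step, the constants in $O(\cdot)$ depend only on $\gamma$. Consider first
the region $\{D\le8,\ y<2\}$. Since $y\ge0$ on $\cK$, we have $y\ge-D/T\ge-4$. Here
$F=\Phi(D,y)$, where $\Phi$ is a piecewise smooth $C^1$ function that depends only
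on $\gamma$. Its first and second derivatives are bounded on $[0,8]\times[-4,2]$.
From $\Phi_D=G\chi'(t)+t_+/2$ we get
\[
0\le\Phi_{DD}\le1,\qquad 0\le\Phi_D\le(t+1)_+\le\bigl(1+w'(0)/T\bigr)D .
\]
The gradient of $D^2/2$ is $1$-Lipschitz. So, almost everywhere outside $\cK$, we
have $\|\nabla D\|=1$ and $0\preceq D\nabla^2D\preceq I-\nabla D\nabla D^\top$.
Since $\|\nabla y\|=1/T$,
\[
\nabla^2F=\Phi_{DD}\nabla D\nabla D^\top+\Phi_D\nabla^2D+O(1/T)
\]
there. The term $\Phi_D\nabla D$ of $\nabla F$ is $O(D)$, so it extends
continuously by zero to $\cK$, where $\nabla F=\Phi_y(0,y)\nabla y$. It follows
that $\nabla F$ is locally Lipschitz and that, almost everywhere,
\begin{equation}\label{eq:hess}
-O(1/T)\,I\preceq\nabla^2F\preceq(1+O(1/T))\,I .
\end{equation}
If $F\ge1$, then $t>0$ and $\Phi_D^2=G^2+F\le2F$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla F\|^2\le2F+O(1/T)\qquad\text{where }F\ge1.
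\end{equation}
Both \eqref{eq:hess} and \eqref{eq:grad} also hold on $\{y>1\}$, because there
$F=U$, and $U$ is convex and nonnegative with a $1$-Lipschitz gradient.

On $\{D<D_1\}$ we have
$\nabla^2f=\sigma'(F)\nabla^2F+\sigma''(F)\nabla F\nabla F^\top$. Here
$0\le\sigma'\le1$, $\sigma''(v)=0$ for $v<1$, and $-1/(2v)\le\sigma''(v)\le0$ for
$v>1$, since $\ln M>2$. So the second term is negative semidefinite, and its norm
is at most $1+O(1/T)$. Together with \eqref{eq:hess}, this gives
$\|\nabla^2f\|\le1+O(1/T)$. On $\{D>D_1\}$ we have $\|\nabla^2f\|\le1/2$. The
gradient of $f$ is continuous, so we can fix $T=T(\gamma)$ for which it is
$(1+\gamma)$-Lipschitz.

\paragraph{Step 5: the generated points.}
Work on the event of Lemma~\ref{lem:hide}. If $D(x_k)>D_1$, then $f(x_k)>0$, and
$\nabla f(x_k)$ is a positive multiple of $\nabla D(x_k)=\mathcal O(x_k)$. If
$D(x_k)<D_1$, then $\|x_k\|\le R+8\le2R$, so $y(x_k)\ge24/\gamma$, and
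$f=\sigma(U)$ near $x_k$. In both cases (a) and (b) we then have $0<U(x_k)<M$.
Hence $f(x_k)>0$, and $\nabla f(x_k)$ is a positive multiple of $\nabla U(x_k)$.
All replies are therefore admissible, and $f(x_k)-f^*>1/2$ for every $k\le N$.

\subsection{Proof of Corollary~\ref{cor:main}}\label{pf:cor}

Let $\kappa=R\sqrt{L_0/(2\varepsilon)}$. As $\varepsilon\to0$, we have
$\kappa\to\infty$, $s\kappa\to\lambda$ and $R/r_\varepsilon\sim\kappa$.

Suppose that $\lambda<1$. Theorem~\ref{th:upper} gives
$N^*\le(1+o(1))\Psi(\lambda)\kappa^2$. For the converse, fix $u\in(0,1)$, and let
$N$ be the first index with $a_N\ge u\kappa$. Then $a_N\sim u\kappa$, and
Lemma~\ref{lem:seq} gives $N\sim\Psi(u\lambda)u^2\kappa^2$. By part~2 of
Theorem~\ref{th:lower},
$\cE_N(\delta)\ge(1-o(1))\varepsilon/u^2>\varepsilon$. Since $\cE_N$ is
nonincreasing in $N$, we get $N^*>N$. Now let $u\to1$.

Suppose that $\lambda>1$, and fix $\gamma\in(0,1)$ with $(1+5\gamma)^3<\lambda^2$.
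For small $\varepsilon$ we have $1/s>a(\gamma)$. By \eqref{eq:an},
$a(\gamma)\le a_N\le1/s$ for all large $N$. Hence
$\cE_N(\delta)\ge(1+5\gamma)^{-3}(s\kappa)^2\varepsilon>\varepsilon$ for all large
$N$, and by monotonicity for all $N$.

\subsection{Proof of Theorem~\ref{th:single}}\label{pf:single}

\paragraph{Candidates.}
For $i<k$ we have $x_k\in Q_i$, and $x_i$ is the projection of $x_0$ onto $Q_i$.
Therefore $\|x_k-x_i\|^2\le t_k-t_i$. In particular, the points of a cell of level
$j$ have diameter at most $\Delta_j$. Since $\|x_{k+1}-x_k\|\ge h$ and
$t_k\le R^2$, the first loop makes at most $n+1$ calls.

The last set $Q_{k+1}$ does not contain $x^*$, so $x^*\in Q_k\setminus Q_{k+1}$ for
some $k$. For this $k$ we have $\|x_k-x^*\|\le R$ and
$\inner{\tilde g(x_k)}{x_k-x^*}<h$. By \eqref{eq:key2}, $\rho(x_k)\le sR+h$. Put
$\bar\rho=\max\{\rho,sR\}$. As $\Delta_J=h$, some representative of level $J$ has
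$\bar\rho\le sR+2h$. We define the \emph{loss} of a merge as the value of
$\bar\rho$ at its output minus the smaller of its values at the two inputs.

\paragraph{Bisection levels.}
By \eqref{eq:key2}, replacing an endpoint by the midpoint raises its value of
$\rho$ by at most $s$ times the distance moved. The final segment has length
$2^{-m}\|x-y\|$. So $\textsc{Bisect}(x,y,m)$ has loss at most
$(s+2^{-m})\|x-y\|$.

The bisection levels are processed first, so their representatives lie in the
convex hulls of their cells. The sum of the losses over these levels is at most
\[
\sum_{j:\,s\Delta_j\le h}s\Delta_j+\sum_{j<J}2^{j-J}\Delta_j
\le(2+\sqrt2)h+(1+\sqrt2)h<6h .
\]
They use at most $\sum_{j<J}2^j(J-j)\le2n-1$ calls.

\paragraph{One walk.}
Walks occur only when $h<sR$, and they have $\eta\le sh$. Thus
$L_1\eta\le1/20$. Let $g$ be the normal approximated by $\tilde g(x)$ at the
current point. If $\inner{\tilde g(x)}{u}>s$, the angle between $g$ and $u$ is less
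than $\pi/2$, and \eqref{eq:key} gives $\rho(x)\le\rho(y)$. So, with either
stopping rule, the output has $\rho\le\rho(y)+\eta$.

If instead a step $v=\eta(u-2s\tilde g(x))$ is taken, the angle between $g$ and $u$
is at least $\pi/2-2\theta$. Then $\inner gv\le\eta(\sin2\theta-2sc)=0$, so
$\inner{\nabla f(x)}{v}\le0$. Also $\|v\|\le1.1\eta$. Put $b=\bar\rho(x)$. By
Lemma~\ref{lem:rho} and the inequality $\omega'(b)\ge L_0b$, we have
$L_0+L_1\|\nabla f(x)\|\le2\omega'(b)/(sR)$. Lemma~\ref{lem:descent}, the bound
$1.21e^{0.055}<4/3$ and the convexity of $\omega$ give
\[
f(x+v)-f^*\le\omega(b)+\omega'(b)\frac{4\eta^2}{3sR}
\le\omega\Bigl(b+\frac{4\eta^2}{3sR}\Bigr).
\]
So a step raises $\bar\rho$ by at most $4\eta^2/(3sR)$.

A step moves $\eta$ towards $y$ and adds a vector of length $2s\eta\le\eta/10$.
A walk from initial distance $\Delta$ therefore makes at most $\Delta/(0.9\eta)$
calls, and it ends within $\Delta/9$ of the initial segment.

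\paragraph{Walking levels.}
We check by induction that each representative of level $j$ lies within $\Delta_j$
of the convex hull of its cell. The two inputs of a merge lie within
$\Delta_j/\sqrt2$ of this hull, so they are at most $(1+\sqrt2)\Delta_j$ apart. The
induction closes because $1/\sqrt2+(1+\sqrt2)/9<1$.

Write $q_j=\sqrt{h/(s\Delta_j)}$ and $\eta_j=shq_j$. On the walking levels $q_j<1$
and $q_{j+1}/q_j=2^{1/4}$, so $\sum q_j<6.3$. A walk at level $j$ makes at most
$3\Delta_j/\eta_j$ calls. All walks together thus make at most
\[
\sum_j2^j\,\frac{3\Delta_j}{\eta_j}=3n\sum_jq_j<19n
\]
calls. The sum of the losses over the walking levels is at most
\[
\sum_j\Bigl(\frac{4\Delta_j\eta_j}{sR}+\eta_j\Bigr)\le4(2+\sqrt2)h+6.3\,sh<14h .
\]
In total there are at most $(n+1)+(2n-1)+19n=22n$ calls, and
$\rho(\hat x)\le sR+(2+6+14)h=sR+22h$.

\end{document}
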